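# The Complexity of Solution Paths in Regression with Grouped Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Along the solution path of the group LASSO or the group nonnegative garrote, a factor may enter and leave the model repeatedly. We determine how often. For the group LASSO with factors of sizes $p_1,\dots,p_J$, the maximum number of times that factor $i$ enters or leaves, over all designs, responses and kernel matrices, is exactly $\prod_{j\ne i}(2p_j+1)$. For $J\ge3$ orthonormalized factors of size $m$ with the standard penalty, the maximum lies between $(2m+1)^{J-3}$ and $(2m+1)^{J-1}$. The garrote path can contain more than half of all $2^J$ models. Gaussian noise in the response changes the picture. For every fixed design of full column rank, the expected number of changes on either path is at most polynomial in the number of variables, the signal to noise ratio and the variance inflation factors. For such designs and the standard penalty, the group LASSO path over $\lambda\ge\|Y\|/R$ can be computed to uniform accuracy $\eta$ in expected time polynomial in these quantities, the sample size, $R$ and $\log(1/\eta)$.

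**Key words:** ANOVA, Group LASSO, Nonnegative garrote, Solution path, Variance inflation.

# 1 Introduction

A predictor is often coded by several columns, such as the dummy variables of an ANOVA factor or the basis functions of an additive component, and these columns should be kept or discarded together. The usual practice is to build a path of estimates and then choose a point on it. Both the cost of building the path and its meaning as a ranking of the factors depend on how often the selected model changes. In this paper we count these changes.

We work with the model

$$Y=\mu+\epsilon,\qquad \mu=\sum_{j=1}^JX_j\beta_j,\qquad \epsilon\sim N_n(0,\sigma^2I),\tag{1.1}$$

where $J\ge2$, $X_j$ is $n\times p_j$ and $X_j'X_j=I_{p_j}$. Write $X=(X_1,\dots,X_J)$ and $p=\sum p_j$. Centering plays no role, since any example can be mapped isometrically into the centered vectors of $R^{n+1}$.

Yuan and Lin (2004) studied three methods for (1.1): the group LASSO, first proposed by Bakin (1999), the group LARS and the group nonnegative garrote. They showed that the group LASSO path is curved except in special cases, and regarded this as an obstacle to constructing it quickly. For the garrote they gave a piecewise linear path algorithm, but no bound on its number of steps. Breiman (1995) had conjectured that the garrote models are nested. Yuan and Lin reported that the conjecture is false, although deletions were rare in their simulations.

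Much more is known for the LASSO, where $p_1=\dots=p_J=1$ and the path is piecewise linear (Efron, Hastie, Johnstone and Tibshirani, 2004). Mairal and Yu (2012) proved that the worst case has $(3^p+1)/2$ segments. Related exponential examples are due to Fathi (1979) and Gärtner, Jaggi and Maria (2012). Li and Singer (2018) obtained a polynomial bound after a random perturbation of the design.

The upper bound of Mairal and Yu rests on the fact that a sign pattern cannot recur. On a curved path the same model can recur, so counting patterns gives no bound. Continuity of the group LASSO path has been studied by Mishkin and Pilanci (2023), and path following by Yau and Hui (2017), but we know of no earlier bound on its number of pieces. Certified approximations of the whole path use grids whose size is a power of the inverse accuracy (Giesen, Müller, Laue and Swiercy, 2012; Ndiaye et al., 2019).

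We find the exact worst case for each factor of the group LASSO, and the worst case of the garrote up to a factor of two. We then show that the noise already present in (1.1) limits the expected number of changes, with no perturbation of the design. This leads to an algorithm for the group LASSO path, in designs of full column rank, whose expected cost is polynomial in the number of digits requested.

Sections 2 and 3 treat the worst case of the two methods. Section 4 concerns the effect of noise and Section 5 computation. Section 6 compares the methods and lists what remains open. The proofs are in the appendix.

# 2 Group LASSO

For positive definite kernel matrices $K_j$ and $\lambda>0$, the group LASSO minimizes

$$\frac12\Big\|Y-\sum_jX_j\beta_j\Big\|^2+\lambda\sum_j(\beta_j'K_j\beta_j)^{1/2}.\tag{2.1}$$

We call $K_j=p_jI$ the *standard kernels*. Factor $i$ is *selected* at $\lambda$ if every minimizer has $\beta_i\ne0$. The minimizer is unique when $X$ has full column rank.

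Let $N_i$ be the supremum of those $k$ for which there are $\lambda_0>\dots>\lambda_k>0$ such that factor $i$ is selected at $\lambda_l$ exactly when $l$ is odd. Nothing is selected for large $\lambda$, so $N_i$ counts the entries and deletions of factor $i$. The model changes at no more than $N=\sum_iN_i$ values of $\lambda$.

Put $W_j=X_jK_j^{-1/2}$. Every matrix of full column rank can be written in this form. For real $t$, let $u^{(i)}(t)$ be the projection of $tY$ on

$$\mathcal D^{(i)}=\{u:\|W_j'u\|\le1\text{ for all }j\ne i\}.$$

By the Karush-Kuhn-Tucker conditions, $\lambda u^{(i)}(1/\lambda)$ is the residual of the fit without factor $i$. Some minimizer of (2.1) has $\beta_i=0$ precisely when this reduced fit also satisfies the condition for factor $i$. This gives the following criterion.

**Proposition 2.1** *Factor $i$ is selected at $\lambda$ if and only if $\|W_i'u^{(i)}(1/\lambda)\|>1$.*

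**Theorem 2.1** *For every design, response and choice of kernels,*

$$N_i\le\prod_{j\ne i}(2p_j+1).\tag{2.2}$$

No rank or general position assumption is needed. The bound involves neither $n$ nor the size of factor $i$ itself, and it is attained.

**Theorem 2.2** *Let $p_1,\dots,p_J$ be given.*

*(a) For each $i$, there are a design, a response and kernels for which equality holds in (2.2).*

*(b) There are a design, a response and kernels for which $N_i\ge\prod_{j\ne i}(2p_j-1)$ for all $i$ simultaneously.*

*In both parts, for any $\delta>0$, the design can be that of a main effects ANOVA in which factor $j$ has $p_j+1$ levels and the ratio of any two cell counts is less than $1+\delta$.*

Thus the largest possible $N$ is always determined to within a factor $J$. For factors of common size $m$, it is asymptotic to $J(2m)^{J-1}$ as $m\to\infty$ with $J$ fixed. In an exactly balanced layout, by contrast, $N_i\le1$ for any kernels.

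The number $2p_j+1$ arises in two ways. In the upper bound it is the degree of an algebraic set that contains the optimality conditions of factor $j$. A related count, $\prod 2p_j$, occurs in the multivariate eigenvalue problem (Chu and Watterson, 1993), and Dedieu, Malajovich and Shub (2005) used degrees to study the central path of a linear program. In the lower bound it is the number of sign changes of a function that a single factor can compute. We compose these functions by separating the scales of the factors. Scale separation also underlies the example of Mairal and Yu (2012), and the multiplication of oscillations under composition is familiar from Telgarsky (2016).

The kernels in Theorem 2.2 have very unequal magnitudes. Standardizing them does not change the rate of growth in $J$.

**Theorem 2.3** *Let $J\ge3$ and $p_1=\dots=p_J=m$, and use the standard kernels. There are a design of full column rank and a response for which*

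$$N_1\ge\max\{(2m+1)^{J-3},\,(2m-1)^{J-2}\}.$$

In particular, three standardized factors already produce arbitrarily many changes as $m$ grows.

# 3 Group Nonnegative Garrote

Suppose that $X$ has full column rank, and let $Z_j=X_j\widehat\beta_j^{LS}$. The group nonnegative garrote minimizes

$$\frac12\Big\|Y-\sum_jd_jZ_j\Big\|^2+\lambda\sum_jp_jd_j\quad\text{subject to } d_j\ge0,\tag{3.1}$$

and its model is $\{j:d_j>0\}$. We define $N_i$ and $N$ as before.

The exponential examples for nonnegative quadratic programs (Fathi, 1979) do not apply directly. In (3.1) the weights are prescribed, and the unpenalized solution must be $d=(1,\dots,1)'$. It turns out that one additional factor removes both restrictions.

**Theorem 3.1** *Each model on a garrote path occupies a single interval of $\lambda$, so the path has at most $2^J$ pieces. For any $p_1,\dots,p_J$, there are a design of full column rank and a response whose path contains every subset of $\{1,\dots,J-1\}$, as well as the full model.*

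Nestedness would allow $J+1$ models. The true maximum lies between $2^{J-1}+1$ and $2^J$.

# 4 The Effect of Noise

We now let $Y$ follow (1.1), with the design and $\mu$ fixed. Below, $C$ and $c$ denote positive absolute constants, and $\phi$ is the smallest eigenvalue of $X'X$.

Fix $i$. Let $P$ be the projection on the span of the other factors, and let $d$ be its rank. Put $S=X_i'(I-P)X_i$. When $S$ is nonsingular, the *variance inflation factor* $v_i$ is the largest eigenvalue of $S^{-1}$. In a design of full column rank, $\sigma^2S^{-1}$ is the covariance matrix of $\widehat\beta_i^{LS}$, and $1/\phi\le\sum_jv_j$.

**Theorem 4.1** *Suppose that $S$ is nonsingular. For the group LASSO with any fixed kernels,*

$$EN_i\le1+L\sqrt{v_i-1}\,\Big(\frac{\|\mu\|}{\sigma}+\sqrt d\Big),\qquad L=C\sqrt{d\log(2d)}.\tag{4.1}$$

*If the kernels are standard and $\phi>0$, one may instead take $L=1+\frac12\sqrt{\log(p/\phi)}$.*

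The bound covers all $\lambda>0$, and it reduces to one when factor $i$ is orthogonal to the others. Its first form is free of the kernels and of the number of factors. The linear dependence on the signal to noise ratio cannot be improved.

**Proposition 4.1** *There are group LASSO problems with $d=4$, $v_i=2$ and $\|\mu\|/\sigma$ arbitrarily large for which $EN_i\ge c\|\mu\|/\sigma$.*

The proof of Theorem 4.1 bounds a number of steps by the length of a curve, as Kelner and Spielman (2006) did for a randomized simplex method. The garrote needs a different argument, because the noise moves the $Z_j$ along with the response.

**Theorem 4.2** *Suppose that $X$ has full column rank. Let $\tau_j=E\|\widehat\beta_j^{LS}\|^2/\sigma^2$ and $\tau=\sum_j\tau_j$. For the group nonnegative garrote,*

$$EN_i\le1+C\sqrt{p\tau_i/p_i}\,\log(2\tau).\tag{4.2}$$

Since $\tau\le(\|\mu\|^2/\sigma^2+p)/\phi$, the expected number of steps of the garrote path is polynomial in $p$, $1/\phi$ and $\|\mu\|/\sigma$.

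# 5 Computation

Consider the group LASSO with the standard kernels and $\phi>0$, and rescale so that $\|Y\|=1$. The solution vanishes for $\lambda\ge1$. Put $W=(W_1,\dots,W_J)$, $G=W'W$, $z=W'Y$ and $\kappa=p/\phi$. Then $\widehat\beta_j(\lambda)=\lambda b_j(1/\lambda)/\sqrt{p_j}$, where $b(t)$ minimizes

$$\tfrac12b'Gb-tz'b+\sum_j\|b_j\|.$$

Given $R>1$ and $0<\eta<1$, set $\alpha=\eta^2/\{\kappa(J+R^2)\}$. Let $D$ be the least power of two exceeding $C_0\log(2\kappa R/\eta)$, where $C_0$ is a sufficiently large absolute constant.

**Algorithm – Group LASSO Path**

(1) Start with the interval $\mathcal I=[1,R]$.

(2) Compute $b(t)$ to accuracy $2^{-D}$ at the $D+1$ Chebyshev points of $\mathcal I$, by proximal gradient iterations. Let $\tilde b(t)$ be the interpolating polynomial, and put $\tilde v(t)=tz-G\tilde b(t)$.

(3) Test whether, for all $j$ and all $t\in\mathcal I$,

$$\|\tilde v_j(t)\|\le1+\alpha\qquad\text{and}\qquad\|\tilde b_j(t)\|\le\tilde v_j(t)'\tilde b_j(t)+\alpha.\tag{5.1}$$

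(4) If so, output $\tilde b$ on $\mathcal I$. Otherwise apply steps (2)-(4) to each half of $\mathcal I$.

Condition (5.1) amounts to $3J$ polynomial inequalities in one variable, which can be decided by Sturm sequences (Basu, Pollack and Roy, 2006). We count arithmetic operations, comparisons and square roots at unit cost.

**Theorem 5.1** *With the standard kernels and $\phi>0$, the algorithm gives $\widehat\beta(\lambda)$ with error at most $\eta\|Y\|$ for all $\lambda\ge\|Y\|/R$. Its cost is at most $1+N$ times a polynomial in $n$, $p$, $1/\phi$, $R$ and $\log(1/\eta)$. Under (1.1), its expected cost is polynomial in these quantities and $\|\mu\|/\sigma$.*

Interpolation with recursive splitting is a standard numerical device (Pachón, Platte and Trefethen, 2010), and Dong, Grigas and Gupta (2024) approximate the solution paths of smooth problems by polynomials. The contribution here is the guarantee for a nonsmooth problem whose change points are unknown.

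# 6 Discussion

The three methods of Yuan and Lin differ sharply in the worst case. The group LARS never deletes a factor, so it makes at most $J$ changes. The garrote can make of order $2^J$ changes. The group LASSO with factors of size $m$ can make $(2m+1)^{J+O(\log J)}$, which far exceeds the number of candidate models. With Gaussian noise, a polynomially bounded signal to noise ratio and polynomially bounded variance inflation, all three make polynomially many changes on average. In that regime the curvature of the group LASSO path does not prevent its accurate computation in polynomial time.

Several questions remain. For the standard kernels, Theorems 2.1 and 2.3 leave a gap of up to $(2m+1)^2$. Theorem 4.1 requires factor $i$ to be linearly independent of the others, which excludes most designs with $p>n$. We do not know whether (4.2) is sharp. Finally, the polynomial in Theorem 5.1 has high degree, and we make no claim about the practical speed of the algorithm.

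# APPENDIX

*Proof of Theorem 2.1* The degree of a complex algebraic set is the sum of the degrees of its irreducible components. For a finite set it is the number of points. We use three standard facts (Heintz, 1983; Harris, 1992).

(i) The degree of an intersection, or of a Cartesian product, is at most the product of the degrees.

(ii) The $m\times2$ matrices of rank at most one form an irreducible set of dimension $m+1$ and degree $m$.

(iii) A polynomial map from an algebraic set of dimension $q$ to $\mathbb C^q$ has finite fibers outside a proper algebraic subset of $\mathbb C^q$.

Take $\lambda_0>\dots>\lambda_k$ as in the definition of $N_i$, and put $t_l=1/\lambda_l$. The function $g(t)=\|W_i'u^{(i)}(t)\|^2$ is even. By Proposition 2.1, for every $\gamma$ slightly larger than one, $g-\gamma$ strictly alternates in sign at the $2k+1$ points

$$-t_k<\dots<-t_1<t_0<t_1<\dots<t_k.$$

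In this proof $W$ consists of the $W_j$ with $j\ne i$. For $z=(z_j)_{j\ne i}$ with $\zeta=\max_j\|z_j\|<1$, consider the coercive problem

$$\min_b\ \tfrac12\|tY-Wb\|^2-z'b+\sum_{j\ne i}\|b_j\|.\tag{A.1}$$

Its residual $u_z(t)$ is the projection of $tY$ on $\{u:\|W_j'u+z_j\|\le1,\ j\ne i\}$, so it is continuous in $t$. This set lies between $(1-\zeta)\mathcal D^{(i)}$ and $(1+\zeta)\mathcal D^{(i)}$, and hence $u_z(t)\to u^{(i)}(t)$ as $z\to0$. Therefore, for all $(z,\gamma)$ in a nonempty open set, the equation

$$\|W_i'u_z(t)\|^2=\gamma\tag{A.2}$$

has at least $2k$ real solutions $t$.

Define the subset of $\mathbb C^{2p_j}$

$$\Omega_j=\{(b_j,v_j):b_j=0\}\cup\{(b_j,v_j):v_j'v_j=1,\ \mathrm{rank}(b_j,v_j)\le1\},$$

where the transpose involves no conjugation. By (i) and (ii), it has dimension $p_j$ and degree at most $1+2p_j$. Thus $\Omega=\mathbb C\times\prod_{j\ne i}\Omega_j$ has dimension $p-p_i+1$ and degree at most $\prod_{j\ne i}(2p_j+1)$. Map $\Omega$ to $\mathbb C^{p-p_i+1}$ by

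$$\Psi(t,b,v)=\big(v-W'(tY-Wb),\ (tY-Wb)'W_iW_i'(tY-Wb)\big).$$

A proper algebraic subset contains no nonempty real open set. By (iii), we can therefore choose $(z,\gamma)$ in the open set above so that its fiber is finite. The fiber is cut from $\Omega$ by linear equations and one quadratic equation. By (i), it has at most $2\prod_{j\ne i}(2p_j+1)$ points.

Let $t$ solve (A.2), let $b$ solve (A.1), and put $v=z+W'(tY-Wb)$. For each $j\ne i$, either $b_j=0$ or $v_j=b_j/\|b_j\|$. So $(t,b,v)$ lies in the fiber, and $2k\le2\prod_{j\ne i}(2p_j+1)$. ∎

*Proof of Theorem 2.2* Choose $m_j\in\{p_j-1,p_j\}$ for each $j$. We construct a problem in which

$$N_i\ge M_i\equiv\prod_{j\ne i}(2m_j+1)\quad\text{for every $i$ with } m_i=p_i-1.\tag{A.3}$$

Taking $m_j=p_j-1$ only for $j=i$ gives (a), and taking it for all $j$ gives (b).

*Step 1: one factor.* For $m\ge1$, let $A=\mathrm{diag}(1,\dots,m)$ and $z=(1,\dots,1)'/\sqrt m$. Define

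$$h(x)=\arg\min_b\{\tfrac12b'Ab-x'b+\|b\|\}.$$

Since $A\succeq I$, the map $h$ is 1-Lipschitz. It is odd, and it vanishes when $\|x\|\le1$.

The function $s(\theta)=1/\|\theta(A+\theta I)^{-1}z\|$ is a decreasing bijection from $(0,\infty)$ to $(1,\infty)$. For $s=s(\theta)$, the vector $b=s(A+\theta I)^{-1}z$ has norm $1/\theta$ and satisfies $Ab+b/\|b\|=sz$. It therefore equals $h(sz)$ (compare Foygel and Drton, 2010). By partial fractions, there is a vector $a$ with

$$1-a'(A+\theta I)^{-1}z=\prod_{l=1}^m\frac{\theta-l}{\theta+l}.$$

The continuous odd function $f(s)=s-a'h(sz)$ then changes sign at the $2m+1$ points $0,\pm s(1),\dots,\pm s(m)$. For $m=0$, put $f(s)=s$ and omit the block $b$.

Attach a subscript $j$ to these objects when $m=m_j$. Choose $T>1$ larger than all their zeros. Then choose $B$ so large that, for each $j$, there are $2m_j+1$ disjoint closed subintervals of $[-T,T]$ whose images under $Bf_j$ each contain $[-T,T]$. We call these the *branches* of $f_j$, and take the middle one to be $[-1/2,1/2]$.

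*Step 2: composition.* Define linear functions of $(t,b)$ by

$$s_1=t,\qquad s_{j+1}=B(s_j-a_j'b_j).$$

Setting $b_j=h_j(s_jz_j)$ successively defines functions $b^0(t)$ and $s_j^0(t)$, with $s_{j+1}^0=Bf_j(s_j^0)$.

If the continuous image of a closed interval contains another closed interval, then some subinterval is mapped onto the latter, with endpoints going to endpoints. Apply this repeatedly. For each choice of one branch for every $j$, we obtain an interval of $t$ on which each $s_j^0$ lies in its chosen branch, and at whose endpoints $s_{J+1}^0$ takes the two values $\pm T$. Different choices give disjoint intervals. Exactly $M_i$ of the choices use the middle branch of $f_i$, and we call the resulting intervals *$i$-intervals*.

*Step 3: realization as a group LASSO.* For small $\rho>0$, let $b(t)$ minimize

$$\sum_j\rho^j\big(\tfrac12b_j'A_jb_j-s_jz_j'b_j+\|b_j\|\big).\tag{A.4}$$

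The smooth part has the form $\frac12b'Gb-t\gamma'b$. The diagonal blocks of $G$ are $\rho^jA_j$, and block $(j,l)$ is $O(\rho^{\max(j,l)})$. After scaling to unit diagonal, $G$ is $I+O(\sqrt\rho)$, so it is positive definite.

Choose $V$ and $Y$ with $V'V=G$ and $V'Y=\gamma$, and with $Y$ outside the column space of $V$. Up to a constant, (A.4) is $\frac12\|tY-Vb\|^2+\sum_j\rho^j\|b_j\|$. This is a group LASSO problem with $W_j=\rho^{-j}V_j$. Write $u(t)=tY-Vb(t)$.

Optimality in block $j$ gives $b_j=h_j(x_j)$ and $W_j'u=x_j-A_jb_j$, where

$$x_j=s_jz_j+\sum_{l>j}\rho^{l-j}(z_l'b_l)\nabla_{b_j}s_l=s_jz_j+O(\rho\|b\|).$$

Now $s_j$ depends only on $t,b_1,\dots,b_{j-1}$, and $h_j$ is Lipschitz. Induction on $j$ gives $\|b-b^0\|=O(\rho\|b\|)$. Thus $b(t)\to b^0(t)$ uniformly on $[-T,T]$ as $\rho\to0$.

Fix a small $\rho$. On every $i$-interval we have $\|x_i\|<1$, so $b_i=0$, $\|W_i'u\|<1$ and $u^{(i)}=u$. At the two endpoints, $s_{J+1}$ has opposite signs and absolute value greater than $1/2$.

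Since $Y$ and the columns of $V$ are linearly independent, there is a vector $w$ with $w'(tY-Vb)=2s_{J+1}$ for all $(t,b)$. Hence

$$g_i(t)=\|W_i'u^{(i)}(t)\|^2+\{w'u^{(i)}(t)\}^2$$

exceeds one at both ends of each $i$-interval, and is less than one at an interior zero of $s_{J+1}$.

*Step 4: the last columns.* For each $j$ with $m_j=p_j-1$, add a coordinate to the sample space, with unit vector $e_j$. Append the column $w+Me_j$ to $W_j$. The response is zero in the new coordinates, which we denote by $\omega$.

The new set $\mathcal D^{(i)}$ is contained in the product of the old one with the space of $\omega$. It contains the point $(u^{(i)},\omega)$ with all $\omega_j=-w'u^{(i)}/M$. The projection of $(tY,0)$ on it therefore tends to $(u^{(i)}(t),0)$ as $M\to\infty$. The coordinate $\omega_i$ of this projection is exactly zero, since it is unconstrained. So the squared norm in Proposition 2.1 tends to $g_i(t)$.

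For large $M$, this squared norm crosses one at least $2M_i$ times on the real line. It is even and vanishes at $t=0$, so at least $M_i$ crossings occur for $t>0$. This proves (A.3), by finitely many strict inequalities.

*Step 5: the ANOVA layout.* If $\rho$ is small and then $M$ is large, the normalized columns are nearly orthonormal. After each factor is orthonormalized, $\Gamma=X'X$ is therefore as close to $I$ as we wish.

For the levels $l=0,\dots,p_j$ of factor $j$, choose contrasts $\psi_j(l)\in R^{p_j}$ with mean zero and identity covariance under the uniform distribution. Give cell $(l_1,\dots,l_J)$ a frequency proportional to

$$1+\sum_{j<k}\psi_j(l_j)'\Gamma_{jk}\psi_k(l_k).$$

These frequencies are nearly equal, their margins are uniform, and the contrasts have Gram matrix $\Gamma$. The quantities in Proposition 2.1 are continuous functions of $(X'X,X'Y)$ when $X'X$ is nonsingular. The strict inequalities thus survive when we pass to nearby rational frequencies, center and orthonormalize again, and choose a response with the same $X'Y$. ∎

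*Proof of Theorem 2.3* A common multiple of the kernels only rescales $\lambda$, so we may take $K_j=I$. Start from the example of Theorem 2.2(a) with $J-2$ factors of size $m$ and $i=1$; that construction also applies to a single factor. Rescale so that every $W_j$ has operator norm less than one.

In $R^n\times R^m\times R^m$, with $e$ a unit vector, define

$$X_j=\begin{pmatrix}W_j\\(I-W_j'W_j)^{1/2}\\0\end{pmatrix},\qquad X_\pm=\frac1{\sqrt2}\begin{pmatrix}0\\\pm I\\I\end{pmatrix},\qquad Y_M=\begin{pmatrix}Y\\0\\Me\end{pmatrix}.$$

These are $J$ orthonormalized factors, and together they have full column rank.

Fix $t>0$, and let $(u,\omega,\nu)$ be the projection of $tY_M$ on the new $\mathcal D^{(1)}$. The constraints of $X_\pm$ imply $\|\omega\|^2+\|\nu\|^2\le2$. Comparison with the feasible point $(u^{(1)}(t),0,\sqrt2e)$ gives

$$\|tY-u\|^2+\|\omega\|^2+\|\nu\|^2+2tM(\sqrt2-e'\nu)\le\|tY-u^{(1)}(t)\|^2+2.$$

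As $M\to\infty$, it follows that $\nu\to\sqrt2e$ and $\omega\to0$. Every limit point of $u$ then lies in the old $\mathcal D^{(1)}$ and is at least as close to $tY$ as $u^{(1)}(t)$ is. So $u\to u^{(1)}(t)$. The finitely many strict inequalities of the old problem persist for large $M$, and $N_1\ge(2m+1)^{J-3}$.

For the second bound we may assume $m\ge2$. Start instead from $J-1$ factors of size $m-1$, and take $\omega\in R^{m-1}$ and $\nu\in R$. Replace $X_\pm$ by the single factor spanning the coordinates $(\omega,\nu)$. Its constraint is $\|\omega\|^2+\nu^2\le1$, and the same argument applies with $1$ in place of $\sqrt2$. Finally, bring each of the other factors to size $m$ with a new coordinate vector on which the response vanishes. The projections vanish in these coordinates, so nothing changes. ∎

*Proof of Theorem 3.1* The optimality conditions of (3.1) are

$$Z_j'(Y-Zd)\le\lambda p_j,\quad\text{with equality if } d_j>0.\tag{A.5}$$

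If two pairs $(\lambda,d)$ with the same model satisfy (A.5), so do their convex combinations. This proves the first statement.

Let $H=Z'Z$, so that $Z'Y=H\mathbf 1$. Every positive definite $H$ occurs. Indeed, choose $Z$ with $Z'Z=H$, let $X_j$ consist of $Z_j/\|Z_j\|$ and $p_j-1$ new coordinate vectors, and put $Y=\sum_jZ_j$. It remains to choose $H$.

Put $k=J-1$, $s_1=t$ and $s_{j+1}=2s_j-4b_j$. If $b_j=(s_j-1)_+$, then $s_j\mapsto s_{j+1}$ is the tent map of $[0,2]$. For each subset of $\{1,\dots,k\}$ we can therefore fix $t\in(0,2)$ so that $1<s_j<2$ for $j$ in the subset, and $0<s_j<1$ for the other $j\le k$.

Now minimize $\sum_{j\le k}\rho^j(\frac12b_j^2-s_jb_j+b_j)$ over $b\ge0$. Step 3 above applies with $h_j(x)=(x-1)_+$. For small $\rho$, the minimizers at the $2^k$ fixed values of $t$ have the prescribed supports. Moreover, the negative gradient of the objective without its penalty has coordinates $\rho^j\min(x_j,1)>0$.

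After a positive rescaling of the coordinates, this problem reads

$$\min_{b\ge0}\ \tfrac12b'Gb-t\gamma'b+\sum_{j\le k}p_jb_j,$$

with $G$ positive definite and $t\gamma-Gb>0$ at each of the fixed values. For $\delta>0$, put $g=\gamma-G\mathbf 1/\delta$ and

$$H=\begin{pmatrix}G/\delta&g\\g'&\delta g'G^{-1}g+\delta\end{pmatrix}.$$

The Schur complement is $\delta$, so $H$ is positive definite.

Take $\lambda=1/t$ and $d=(\lambda\delta b',0)'$. The first $k$ coordinates of $H(\mathbf 1-d)/\lambda$ are $t\gamma-Gb$, so (A.5) holds for $j\le k$. The last coordinate is

$$t\delta+(\delta G^{-1}\gamma-\mathbf 1)'(t\gamma-Gb),$$

which is negative at all $2^k$ values of $t$ when $\delta$ is small. So $d$ is the garrote solution, and every subset of $\{1,\dots,k\}$ occurs. The full model occurs because $d\to\mathbf 1$ as $\lambda\to0$. ∎

The proof of Theorem 4.1 uses the following lemma.

**Lemma A.1** *Let $\mathcal D$ be a symmetric convex body in $R^d$, and let $r(\lambda)$ be the projection of $y$ on $\lambda\mathcal D$. The curve $r(\lambda)$, $\lambda>0$, has length at most $C\|y\|\sqrt{d\log(2d)}$. If $\mathcal D$ lies between the centered balls of radii $1$ and $Q$, the length is also at most $\|y\|\{1+(\frac12\log Q)^{1/2}\}$.*

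*Proof of Lemma A.1* Assume $\|y\|=1$, so that $\|r\|\le1$. Let $\lambda_1<\lambda_2$ and $r_l=r(\lambda_l)$. The vector $y-r_l$ is an outer normal of $\mathcal D$ at $r_l/\lambda_l$. Hence $(r_2-r_1)'(r_2/\lambda_2-r_1/\lambda_1)\le0$, which rearranges to

$$\|r_2-r_1\|^2\le\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}\big(\|r_2\|^2-\|r_1\|^2\big).\tag{A.6}$$

In particular $\|r\|$ is nondecreasing. The fraction is at most $\frac12\log(\lambda_2/\lambda_1)$. Consider a union of intervals of total length $\ell$ in $\log\lambda$, over which $\|r\|^2$ increases by a total of $a\le1$. By the Cauchy-Schwarz inequality, the corresponding part of the curve has length at most

$$(\ell a/2)^{1/2}.\tag{A.7}$$

For the second claim, $r$ is constant when $\lambda\ge1$. By (A.6) and $\|r(\lambda)\|\le\lambda Q$, it is $Q$-Lipschitz, so the range $\lambda\le1/Q$ contributes at most one. Apply (A.7) to the remaining range.

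For the first claim, John's theorem (Ball, 1997) gives an ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal D\subset\sqrt d\,\mathcal E$. Let $a_1,\dots,a_d$ be its semiaxes. Cut the axis of $\log\lambda$ into unit blocks, and let $\Delta$ be the distance from a block to the set $\{-\log a_1,\dots,-\log a_d\}$. There are $O(d\log 2d)$ blocks with $\Delta\le5\log(2d)$. By (A.7), they contribute $O(\sqrt{d\log2d})$.

On any other block, each axis is either long, with $\lambda a_l\ge e^\Delta$ throughout, or short, with $\lambda a_l\le e^{-\Delta}$ throughout. Write $y=y_L+y_S$ accordingly. Then $y_L\in\lambda\mathcal D$, so $(y-r)'(y_L-r)\le0$. This gives

$$\|y_L-r\|^2\le y_S'r\le\sqrt d\,e^{-\Delta}.$$

Thus $\|r\|^2$ increases by at most $4d^{1/4}e^{-\Delta/2}$ on the block, which contributes at most $\sqrt2d^{1/8}e^{-\Delta/4}$ by (A.7). Summing these geometric tails around the $d$ points gives $O(d^{9/8}(2d)^{-5/4})=O(1)$. ∎

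*Proof of Theorem 4.1* We first reduce to a grid. The number $N_i$ is at most one plus twice the number of deletions of factor $i$. Multiply the penalty of factor $i$ by $1+\delta$. By Proposition 2.1, each $\lambda$ at which the factor was not selected now has a neighborhood on which it is not selected. Any finitely many values at which it was selected remain so, with neighborhoods, if $\delta$ is small. By Fatou's lemma, it is therefore enough to bound

$$\limsup_{h\to0}\sum_{k\in\mathbb Z}\Pr\{i\text{ is selected at }e^{(k+1)h}\text{ but not at }e^{kh}\}\tag{A.8}$$

uniformly in small $\delta$. The bound below does not involve $K_i$, so we suppress $\delta$.

The residual of the fit without factor $i$ is $(I-P)Y+r(\lambda)$. Here $r(\lambda)$ is the projection of $PY$ on $\lambda\mathcal D$, and $\mathcal D$ is the intersection of $\mathcal D^{(i)}$ with the range of $P$, a symmetric convex body in that space. Put

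$$\xi=S^{-1/2}X_i'(I-P)Y/\sigma,\qquad w(\lambda)=S^{-1/2}X_i'r(\lambda)/\sigma.$$

The vector $\xi$ is Gaussian with identity covariance, and it is independent of $PY$, which determines $w$. By Proposition 2.1, factor $i$ is not selected exactly when $\xi+w(\lambda)\in\lambda\mathcal E$, for a fixed centered ellipsoid $\mathcal E$.

If the factor is selected at $\lambda$ but not at $\lambda'<\lambda$, then $\xi+w(\lambda')\in\lambda\mathcal E$ and $\xi+w(\lambda)\notin\lambda\mathcal E$. Each line parallel to $w(\lambda)-w(\lambda')$ meets this set of $\xi$ in a set of length at most $\|w(\lambda)-w(\lambda')\|$. Given $PY$, the probability of the event is thus at most $\|w(\lambda)-w(\lambda')\|/\sqrt{2\pi}$.

Since $X_i'PX_i=I-S$, the operator norm of $S^{-1/2}X_i'P$ is $\sqrt{v_i-1}$. Summing over the grid, we bound (A.8) by

$$\frac{\sqrt{v_i-1}}{\sigma\sqrt{2\pi}}\,E(\text{length of } r).$$

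Now use Lemma A.1 and $E\|PY\|\le\|\mu\|+\sigma\sqrt d$. For the standard kernels, $\mathcal D$ lies between the balls of radii $1$ and $\sqrt{p/\phi}$, which gives the second value of $L$. ∎

*Proof of Proposition 4.1* Let $\mathcal E=\{x\in R^2:x_1^2+4x_2^2\le1\}$ and $y=(1,1)'$. For $2\le t\le3$, the projection of $ty$ on $\mathcal E$ is $q(t)=(t/(1+\theta),\,t/(1+4\theta))'$, where $\theta$ increases smoothly with $t$. Its first coordinate has derivative bounded away from zero.

Put $t_k=2+k/M$ for $0\le k\le M$, and let $\mathcal P$ be the polygon with vertices $\pm q(t_k)$. For $0<k<M$, the normals of the two sides at $q(t_k)$ lie on opposite sides of the normal of $\mathcal E$, at angles of at least $c/M$ from it. Also $\|t_ky-q(t_k)\|\ge1$. So there is a constant $c_1\in(0,1)$ such that the ball of radius $c_1/M$ about $t_ky$ is projected by $\mathcal P$ to the single point $q(t_k)$.

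Work in $R^2\times R^2\times R$. One factor of size two imposes the constraint $\mathcal E$ in the first plane, and $M+1$ factors of size one impose $\mathcal P$ in the second. Take $\mu=(1,1,1,1,0)'$ and $X_i=(1,0,-1,0,\sqrt2)'/2$. Then $d=4$ and $v_i=2$.

Projections are 1-Lipschitz. Hence, if $\|\epsilon\|\le c_2/M$ for a small constant $c_2$, the value of $X_i'u^{(i)}(t)$ at $t=t_k\pm c_1/(4M)$ has sign $\pm$ and absolute value at least $c/M$. For small enough $K_i$, factor $i$ is selected at both points and not at a zero between them. Thus $N_i\ge M-1$. Taking $\sigma=c_3/M$ with $c_3$ small gives this event probability at least $1/2$. ∎

*Proof of Theorem 4.2* Write $\theta=\widehat\beta^{LS}$. The garrote depends on the data only through $\theta$, so we may replace $Y$ by $\sum_jZ_j$. Factor $i$ is selected exactly when the fit without it violates (A.5) for $j=i$. The reduction to (A.8) therefore applies again. Inflating the weight $p_i$ by $1+\delta$ affects the estimates below only by bounded factors, so we again suppress $\delta$.

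By (A.5), the residual $r=\sum_j(1-d_j)Z_j$ satisfies

$$\|r\|^2=\sum_jZ_j'r-\lambda\sum_jp_jd_j\le\lambda p.\tag{A.9}$$

Let $\theta^a$ be $\theta$ with its $i$th block multiplied by $a>1$, and let $\gamma\ge1$. We claim that if $i$ is selected at $(\theta,\lambda)$ but not at $(\theta^a,\lambda/\gamma)$, then

$$\frac{(a-1)^2}a\le\frac p{4p_i}\,\frac{(\gamma-1)^2}\gamma.\tag{A.10}$$

Let $d$ and $\tilde d$ be the two solutions, with residuals $r$ and $\tilde r$. Put $\Delta=\gamma\tilde r-r$. Since $\tilde d_i=0$,

$$\Delta=(\gamma-1)r+\gamma(a-1)Z_i+\gamma\sum_j(d_j-\tilde d_j)Z_j.$$

By (A.5), $Z_i'\Delta\le\lambda p_i(1/a-1)$, and $(d_j-\tilde d_j)Z_j'\Delta\le0$ for every $j$. Hence

$$\lambda\gamma p_i\frac{(a-1)^2}a\le(\gamma-1)r'\Delta-\|\Delta\|^2\le\frac{(\gamma-1)^2\|r\|^2}4,$$

and (A.10) follows from (A.9).

Take $a=1+h\sqrt{p/p_i}$. For small $h$, (A.10) fails for both $\gamma=1$ and $\gamma=e^h$. So selection at $(\theta,\lambda)$, or at $(\theta,\lambda e^h)$, implies selection at $(\theta^a,\lambda)$. Let $F$ be the set of $\theta$ for which $i$ is selected at $\lambda$, and put $\pi(\lambda)=\Pr(\theta\in F)$. Then

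$$\Pr\{\text{selected at }\lambda e^h\text{ but not at }\lambda\}\le\Pr(\theta^a\in F)-\Pr(\theta\in F)\le\{\chi^2\,\pi(\lambda)(1-\pi(\lambda))\}^{1/2}.$$

Here $\chi^2$ is the chi-squared divergence of the law of $\theta^a$ from that of $\theta$, and the last step is the Cauchy-Schwarz inequality.

These laws form a smooth Gaussian family in $a$. Using $\mathrm{cov}(\theta)=\sigma^2(X'X)^{-1}$ and $X_i'X_i=I$, their Kullback-Leibler divergence is

$$p_i(a-1-\log a)+(a-1)^2\tau_i/2.$$

The Fisher information at $a=1$ is therefore $p_i+\tau_i$, which is at most $2\tau_i$. Thus $\chi^2\le(2+o(1))h^2p\tau_i/p_i$.

It remains to control $\pi$. If any factor is selected, then $\lambda<\max_jZ_j'Y\le\sqrt J\|\theta\|^2$. By Markov's inequality, $\pi(\lambda)\le\lambda_1/\lambda$, where $\lambda_1=\sqrt J\sigma^2\tau$.

If factor $i$ is not selected, then $\theta_i'S\theta_i=\|(I-P)r\|^2\le\lambda p$ by (A.9). Since $S^{1/2}\theta_i$ has covariance $\sigma^2I$, it follows that $1-\pi(\lambda)\le(\lambda/\lambda_0)^{1/2}$, where $\lambda_0=\sigma^2/p$.

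Consequently (A.8) is at most

$$\sqrt{\frac{2p\tau_i}{p_i}}\int_0^\infty\min\Big\{\Big(\frac\lambda{\lambda_0}\Big)^{1/4},1,\Big(\frac{\lambda_1}\lambda\Big)^{1/2}\Big\}\frac{d\lambda}\lambda=\sqrt{\frac{2p\tau_i}{p_i}}\Big(6+\log\frac{\lambda_1}{\lambda_0}\Big).$$

Finally, $\tau\ge p\ge J$ gives $\lambda_1/\lambda_0\le\tau^{5/2}$. ∎

*Proof of Theorem 5.1* The eigenvalues of $G$ lie in $[1/\kappa,\kappa]$, and $\|z\|\le\sqrt\kappa$. Put $v(t)=tz-Gb(t)$, so that $\|v_j\|\le1$ and $v_j'b_j=\|b_j\|$. Comparison of the objective with its value at zero gives $\sum_j\|b_j\|\le R^2/2$ on $[1,R]$. By strong convexity, $b$ is $\kappa^{3/2}$-Lipschitz, and hence $b+v$ is $3\kappa^{5/2}$-Lipschitz.

*Accuracy.* If (5.1) holds, then

$$(\tilde b-b)'G(\tilde b-b)=\sum_j(v_j-\tilde v_j)'\tilde b_j+\sum_j(\tilde v_j-v_j)'b_j\le\alpha J+\alpha\sum_j\|b_j\|.$$

So $\|\tilde b-b\|\le\eta$, which implies the stated error bound because $\lambda\le1$ and $p_j\ge1$.

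Conversely, (5.1) holds whenever $\|\tilde b-b\|\le\alpha/(4\kappa R^2)$ on $\mathcal I$. Interpolation at $D+1$ Chebyshev points has Lebesgue constant at most $D+1$ (Trefethen, 2013). By the choice of $D$, an interval is therefore accepted whenever $b$ is within $5\kappa^{3/2}2^{-D}$ of a polynomial of degree $D$ on it. In particular, every interval of length at most $2^{-D}$ is accepted.

*Intervals without a change.* Suppose that the model is a fixed set $\mathcal A$ in the interior of $\mathcal I$. If $\mathcal A$ is empty, then $b=0$ and the interval is accepted. Otherwise restrict all vectors, and $G$, to the factors in $\mathcal A$.

In the variable $w=b+v$ of Robinson (1992), the optimality conditions read

$$F(w)\equiv U(w)+G\{w-U(w)\}=tz,\qquad U_j(w)=\frac{w_j}{(w_j'w_j)^{1/2}},$$

and $b=w-U(w)$. Let $w^0$ be the value of $w$ at the midpoint $t_0$. Each block of $w^0$ has norm greater than one.

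On the complex ball $\|w-w^0\|\le1/4$ we have $|w_j'w_j-\|w_j^0\|^2|\le\frac9{16}\|w_j^0\|^2$. So $U$ is holomorphic there, and $\|U\|\le2\sqrt J\le2\sqrt\kappa$. By Cauchy's estimates, the second derivative of $F$ is at most $C\kappa^{3/2}$ on the ball of radius $1/8$.

The derivative of $F$ at $w^0$ is $\dot F=E+G(I-E)$, where $E$ is symmetric and $0\preceq E\preceq I$. If $\dot Fx=f$, taking the inner product with $(I-E)x$ gives $\|(I-E)x\|\le\kappa\|f\|$. It follows that $\|Ex\|\le(1+\kappa^2)\|f\|$, and so $\|\dot F^{-1}\|\le3\kappa^2$.

Thus, for a suitable $r_1=c\kappa^{-7/2}$, the map $w\mapsto w-\dot F^{-1}\{F(w)-tz\}$ is a $\frac12$-contraction on the ball of radius $r_1$ about $w^0$. It sends this ball into itself for every complex $t$ with

$$|t-t_0|\le r_0\equiv r_1/(6\kappa^{5/2}).$$

Its fixed point is holomorphic in $t$. If $\mathcal I$ has length at most $r_0$, the true path stays in the ball by the Lipschitz bound, and so coincides with the fixed point on $\mathcal I$.

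Hence $b(t)-b(t_0)$ extends holomorphically to the disc of radius $r_0$, where it is bounded by $5\sqrt\kappa$. Its Taylor polynomial of degree $D$ has error at most $5\sqrt\kappa\,2^{-D}$ on $\mathcal I$, and the interval is accepted.

*Cost.* A rejected interval either is longer than $r_0$ or has a change point in its interior. There are at most $2R/r_0=O(R\kappa^6)$ intervals of the first kind. There are at most $N$ of the second kind at each of the $O(D+\log R)$ levels of bisection.

Each interval requires $D+1$ proximal gradient runs, each of $O(\kappa^2(D+\log R))$ iterations, and $3J$ sign tests for polynomials of degree $O(D)$. The Chebyshev points can be computed with square roots because $D$ is a power of two. This proves the bound on the cost. The bound on its expectation follows from Theorem 4.1, since $v_i\le1/\phi$. ∎
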